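# Shortest-Program Interpolation Gives No Partial Credit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the shortest interpolating program overfits when its labels are finer than the loss that judges it. For every $\{0,1\}$-valued loss on a finite label set, we find the exact worst-case error, in every universal language. Each ungraded bit attached to a binary label can double the odds with which noise appears in the predictions. Without noise, each such bit can double the sample complexity. In least-squares regression with $K$ label values, the worst-case cost of overfitting is a factor $\Theta(K^{2/3})$. With growing label precision, overfitting can be catastrophic for a fixed distribution.

## 1 Introduction

The learning rule $\mathsf{MDL}(S)$ outputs a shortest program that reproduces every label in the training set $S$. Manoj and Srebro [MS23] analyzed it for binary labels. If some short program has error $\alpha$, then $\mathsf{MDL}$ has error at most $1-2^{-H(\alpha)}+o(1)$, and under random label noise its error tends to $2\alpha(1-\alpha)$. The latter is also the error of sampling from the posterior, and of the nearest neighbor rule [CH67]. Overfitting is therefore tempered [MSA+22], and the shortest program appears to be one more interpolator that acts as a sampler [NB20]. Later work on minimal networks [HHV+24], two-part codes [ZS25] and PAC-Bayesian rules [ZOS26] also concerns binary labels.

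Labels often say more than we intend to grade. An answer comes with an explanation, a class with a subclass, and a measurement with low-order digits. For a sampler or a nearest neighbor rule, this detail has no effect on the graded part of the prediction. When the detail follows a simple rule, it can even speed up learning [AML25]. An interpolating program, however, must fit it whether or not it is simple. *What does it cost the shortest program to fit parts of the label that nobody grades?* Does it still act as a sampler? Is it still tempered in regression?

We show that the cost can be exponential in the number of ungraded bits, and we compute it exactly. In the worst case, the shortest program behaves like a sampler conditioned on being *either exactly right or wrong enough to be penalized*. For example, 1% random noise on a binary answer leads to about 2% error. With seven ungraded bits attached to the answer, the same noise can lead to 56% error.

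Bounding the length of the program does not give these results. If the ungraded part is unpredictable and takes $R$ values, interpolating $m$ examples takes about $m\log R$ bits. The length-based error bound of [MS23] is then about $1-1/R$, even without noise. Instead, Section 3 shows that many programs that nearly interpolate yield one short program that interpolates. Section 4 turns this into a finite sample guarantee for any loss, and Section 5 constructs matching distributions. The lower bounds of [GL07, ZS25] design an unfavorable prior. Ours hold for every universal language, so they must handle all short programs at once.

**Notation.** Logarithms are base 2 unless written $\ln$, and $H$ denotes entropy. We write $z_+=\max(z,0)$ and $[R]=\{1,\dots,R\}$. The length of a program $g$ is $|g|$.

## 2 Formal Setup and Main Results

A source distribution $\mathcal D$ generates instances $X\in\{0,1\}^b$ and labels $Y$ in a set $\mathcal Y$ of size $K\ge2$. The training set is $S\sim\mathcal D^m$. Fix any prefix-free programming language that has a computable interpreter and is universal. Universality means that for each partial computable $F$, the function $F(w,\cdot)$ has a program of length $|w|+O(\log|w|)$.

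A *predictor* is a program that halts and outputs a label on every instance. The rule $\mathsf{MDL}(S)$ returns a shortest predictor that interpolates $S$, with ties broken arbitrarily. If $S$ is *inconsistent*, meaning that it gives some instance two labels, the rule returns an arbitrary predictor. To make this rare, we always assume that two independent examples satisfy
$$\Pr[X=X',\ Y\ne Y']\le m^{-3}.\tag{2.1}$$

Predicting $a$ on the example $(x,y)$ costs $d_x(a,y)^2$. Here $d$ is a program with rational values in $[0,1]$, and $d_x(y,y)=0$. We write $L(g)$ for the expected loss of $g$, and $L(\mathsf{MDL})=\mathbb E_S\,L(\mathsf{MDL}(S))$.

For asymptotic statements, fix any sequence $b_m$ with $5\log m\le b_m\le 2^{o(m)}$. Call $\mathcal D$ *admissible* for sample size $m$ if $b\le b_m$ and (2.1) holds.

**Theorem 2.1 (Exact Worst Case).** *Let $d$ be a $\{0,1\}$-valued loss that does not depend on $x$, and let $B_y=\{a:d(a,y)=1\}$. For every distribution $\pi$ on $\mathcal Y$,*
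$$\lim_{m\to\infty}\ \sup_{\substack{\mathcal D\text{ admissible}\\ Y\sim\pi}}L(\mathsf{MDL})=\sum_{y:\,\pi(y)>0}\pi(y)\,\frac{\pi(B_y)}{\pi(y)+\pi(B_y)}.$$

Ignoring the instance and sampling from $\pi$ has error $\sum_y\pi(y)\pi(B_y)$. The two expressions agree when only an exact match is accepted. Otherwise, the worst case for $\mathsf{MDL}$ removes from the sampler exactly those predictions that would have earned partial credit.

**Annotated labels.** Let $\mathcal Y=\{0,1\}\times[R]$. The first coordinate is the *answer*, the second is the *annotation*, and the loss counts wrong answers. A competitor $h$ needs to predict only the answer. Define
$$\beta_R(\alpha)=\frac{R\alpha}{1-\alpha+R\alpha},\qquad \ell_R(\alpha)=(1-\alpha)\beta_R(\alpha)+\alpha\beta_R(1-\alpha),\qquad \epsilon_m(h)=\sqrt{\frac{K\,(|h|+\log(mbK))}{m}}.$$
Thus $\beta_R$ multiplies the odds of $\alpha$ by $R$.

**Theorem 2.2 (Agnostic).** *For every source distribution and sample size,*
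$$L(\mathsf{MDL})\le\inf_h\Big(\ell_R(L(h))+O(\epsilon_m(h))\Big).$$
*For every $R$ and $\alpha\in(0,1)$, there are admissible distributions, one for each large $m$, on which a constant answer has error $\alpha$ and $L(\mathsf{MDL})\to\ell_R(\alpha)$.*

We have $\ell_1(\alpha)=2\alpha(1-\alpha)$. The slope of $\ell_R$ at zero is $R+1$, and $\ell_R(\alpha)\to1$ as $R\to\infty$. The effect persists when the noise is independent of the instance.

**Theorem 2.3 (Random Label Noise).** *Fix $\alpha\in(0,1)$ and $h^\star$. Suppose the answer is $h^\star(X)\oplus\mathsf{Ber}(\alpha)$, with the noise independent of $X$ and no assumption on the annotation. Let $\widetilde L$ be the expected probability that the answer of $\mathsf{MDL}(S)$ differs from $h^\star$. Uniformly over admissible distributions,*
$$\beta_{1/R}(\alpha)-o(1)\le\widetilde L\le\beta_R(\alpha)+o(1).$$
*Both ends are attained in the limit with $h^\star\equiv0$.*

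For noiseless answers, Theorem 2.2 asks for about $R|h^\star|$ examples, whereas about $|h^\star|$ suffice if the annotations are discarded. The extra factor is necessary.

**Theorem 2.4 (No Noise).** *For every large $R$ and all sufficiently large $m$, there is an admissible distribution whose answer always equals $h^\star(X)$, with $|h^\star|=O(m/R)$, on which $L(\mathsf{MDL})\ge3/4$.*

**Regression.** Here the low-order digits of the label act as an annotation.

**Theorem 2.5 (Least Squares).** *Let $\mathcal Y=\{0,\frac1{K-1},\dots,1\}$ with the square loss. For every source distribution and sample size,*
$$L(\mathsf{MDL})\le\inf_h\,O\big(K^{2/3}L(h)+\epsilon_m(h)\big).$$
*For every $\sigma^2\in(0,1]$ and all large $m$, there is an admissible distribution with $\mathbb EY^2\le\sigma^2$ and $L(\mathsf{MDL})=\Omega(\min\{1,K^{2/3}\sigma^2\})$.*

So far the hard distributions depend on $m$. If the precision grows, however slowly, a single distribution suffices. In the next theorem, instances are infinite bit sequences, as in [MS23]. Predictors must halt on all of them and output a dyadic rational in $[0,1]$.

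**Theorem 2.6 (Catastrophic Overfitting).** *Let $\alpha\in(0,1/2)$ and $P_m\to\infty$. Suppose $\mathsf{MDL}$ is trained on $m$ examples with labels truncated to $P_m$ binary digits. There is a fixed distribution on $\{0,1\}^{\mathbb N}\times[0,1]$ with $\mathbb EY^2\le2\alpha$ such that, under the square loss,*
$$\limsup_{m\to\infty}L(\mathsf{MDL})\ge(1-\alpha)^3.$$
*The even-numbered bits of $X$ are independent fair coins, so prefixes of length $O(\log m)$ distinguish the training instances with high probability.*

## 3 Constructing a Short Interpolator from Near Misses

**Overview and Intuition.** Suppose many short programs fit $S$ except for a few mistakes of a predictable kind. Pick one at random and randomly edit its outputs. If this interpolates $S$ with probability $2^{-r}$, we expect an interpolator of length about $r$.

Manoj and Srebro prove this for edits of one fixed program. We need to average over all predictors, a set that can be enumerated but not decided. We use a weighted form of the online covering argument of Vereshchagin and Vitányi [VV10], and include its proof.

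**Formal Results.** A *kernel* $T$ assigns a probability vector $T(\cdot\mid a,x)$ on $\mathcal Y$ to each label $a$ and instance $x$. When a program computes it with rational entries, $|T|$ is the length of that program. Define
$$M_T(S)=\sum_{\text{predictors }g}2^{-|g|}\prod_iT(y_i\mid g(x_i),x_i).$$

**Lemma 3.1.** *For every such program $T$ and every consistent $S$ of size at most $m$,*
$$|\mathsf{MDL}(S)|\le\min\{-\log M_T(S),\ |S|\log K\}+O(|T|+\log(mbK)).$$

*Proof.* Define a measure $\nu$ on the functions $f:\{0,1\}^b\to\mathcal Y$. Spread mass $1/2$ uniformly. For each predictor $g$, spread mass $2^{-|g|-1}$ according to independent draws $f(x)\sim T(\cdot\mid g(x),x)$. By Kraft's inequality, the total mass is at most 1. The mass $\nu(S)$ of the functions that interpolate $S$ is at least $\frac12\max\{M_T(S),K^{-|S|}\}$.

Let $r=\lceil-\log\nu(S)\rceil\le m\log K+2$. Let $q$ be the logarithm of the number of samples of size at most $m$, rounded up. Put $w=2^{-r}/(q+2)$.

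Running all programs in parallel on all instances enumerates the predictors, and so produces $\nu$ in rational pieces. Regroup the pieces, splitting them when needed, into consecutive batches $w\nu_1,w\nu_2,\dots$, where each $\nu_j$ is a probability distribution. At most $1/w$ batches are completed, and at most $w$ of the mass is left over. Hence $\sum_j\nu_j(S)\ge q+1$.

After batch $j$ we choose a function $f_j$. Consider the potential
$$\Psi_j=\sum_{S'}\ \prod_{l\le j}(1+\nu_l(S')),$$
where $S'$ ranges over the samples of size at most $m$ that none of $f_1,\dots,f_j$ interpolates. Drawing $f_j\sim\nu_j$ multiplies each term, in expectation, by $(1-\nu_j(S'))(1+\nu_j(S'))\le1$. We can therefore take $f_j$ to be the first function with $\Psi_j\le\Psi_{j-1}$.

Since $1+z\ge2^z$ on $[0,1]$, the term of $S$ would reach $2^{q+1}>\Psi_0$ if it were never removed. So some $f_j$ interpolates $S$. This function is computable from $(T,m,b,K,r,j)$, and $\log j\le r+\log(q+2)$. ∎

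**Corollary 3.2.** *Let $T^{(\lambda)}=(1-\lambda)\mathrm{Id}+\lambda T$ for a real $\lambda\in[0,1/2]$. Let $S$ be consistent and of size $m$, and let $S^-$ omit its last example. Then*
$$\log M_{T^{(\lambda)}}(S^-)\le-|\mathsf{MDL}(S)|+O(|T|+\log(mbK)).$$

*Proof.* Round $\lambda$ up to a multiple of $1/(4m)$, and then mix in the uniform kernel with weight $1/(2m)$. The resulting kernel $T'$ satisfies $T'\ge(1-\frac1{2m})^2T^{(\lambda)}$ and $T'\ge1/(2mK)$ entrywise. Thus $M_{T'}(S)\ge M_{T^{(\lambda)}}(S^-)/(8mK)$. Apply Lemma 3.1 to $T'$. ∎

## 4 Generalization

All our upper bounds come from the following guarantee.

**Lemma 4.1.** *Let $v$ be a program that maps each instance $x$ to rational numbers $v_y(x)\in[0,1]$, one for each $y\in\mathcal Y$. Put*
$$V=\mathbb E\Big[v_Y(X)^2+\sum_{y\in\mathcal Y}\big(d_X(Y,y)-v_y(X)\big)_+^2\Big].$$
*Then*
$$L(\mathsf{MDL})\le V+O\left(\sqrt{\frac{K(|v|+|d|+\log(mbK))}{m}}\right).$$

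The idea is that if the loss exceeded $V$, a small amount of random editing would make $M_T$ exponentially larger, contradicting Corollary 3.2. This resembles the first-order condition for log-optimal portfolios [CT06, Chapter 16]. To reach a conclusion about the single shortest program, we tilt the weights $2^{-|g|}$ toward predictors with high loss.

*Proof.* We first reduce to deterministic labels. Draw a labeling $\sigma$ with independent values $\sigma(x)\sim\mathcal D(\cdot\mid x)$, and let $\mathcal D_\sigma$ be the law of $(X,\sigma(X))$. Couple $m+1$ examples from $\mathcal D$ with $m+1$ examples from $\mathcal D_\sigma$ by letting $\sigma(x)$ be the first label seen at $x$. By (2.1), the two sequences differ with probability at most $1/m$. The value of $V$ under $\mathcal D_\sigma$ averages to its value under $\mathcal D$. So we may assume that every sample is consistent. We may also assume $V\le1$, since otherwise the claim is trivial.

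**The edits.** Let
$$\omega_x(a,y)=(d_x(a,y)-v_y(x))_+^2,\qquad \Omega_x(a)=\sum_y\omega_x(a,y)\le K-1.$$
Then $V=\mathbb E[v_Y(X)^2+\Omega_X(Y)]$. For $0\le t\le1/K$, define the kernel
$$T_t(y\mid a,x)=\mathbf 1\{y=a\}\,(1-t\,\Omega_x(a))+t\,\omega_x(a,y).$$
From now on $t\le1/(2K)$. Corollary 3.2, with $T=T_{1/K}$ and $\lambda=Kt$, gives
$$\ln M_{T_t}(S^-)\le-|\mathsf{MDL}(S)|\ln2+c,\qquad c=O(|v|+|d|+\log(mbK)).\tag{4.1}$$

**The tilt.** For a parameter $s>0$, define
$$Z_t(S)=\sum_g2^{-|g|}e^{sL(g)}\prod_iT_t(y_i\mid g(x_i),x_i),\qquad \phi(t)=\frac{\mathbb E\big[\ln Z_t(S)+|\mathsf{MDL}(S)|\ln2\big]-c}{s}.$$
The term $g=\mathsf{MDL}(S)$ shows that $Z_t(S)>0$ and that
$$\phi(0)\ge L(\mathsf{MDL})-c/s.\tag{4.2}$$

Let $\mu$ be the distribution on predictors proportional to the terms of $Z_t(S^-)$, and let $L(\mu)=\mathbb E_{g\sim\mu}L(g)$. We have $\mathbb E_{g\sim\mu}\,e^{-sL(g)}=M_{T_t}(S^-)/Z_t(S^-)$ and $Z_t(S^-)\ge Z_t(S)$. Jensen's inequality and (4.1) therefore give
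$$\phi(t)\le\mathbb E\,L(\mu)\le1.\tag{4.3}$$

**The derivative.** Let $(x,y)$ be the last example, and let $p$ be the law of $g(x)$ for $g\sim\mu$. Differentiating the product and using the symmetry of the $m$ examples,
$$\phi'(t)=\frac ms\,\mathbb E\,\frac{F}{p(y)+tF},\qquad F=\sum_ap(a)\,\omega_x(a,y)-p(y)\,\Omega_x(y).$$
The denominator equals $Z_t(S)/Z_t(S^-)$ and is positive. Put
$$z=\sum_ap(a)\,d_x(a,y)^2-v_y(x)^2-\Omega_x(y)\ \in[-K,1].$$

We claim that $F\ge p(y)z$. This is immediate if $p(y)\in\{0,1\}$. Otherwise, Cauchy–Schwarz gives
$$d_x(a,y)^2\le\Big(\sqrt{\omega_x(a,y)}+v_y(x)\Big)^2\le\frac{\omega_x(a,y)}{p(y)}+\frac{v_y(x)^2}{1-p(y)}.$$
Multiplying by $p(a)p(y)$ and summing over $a\ne y$ proves the claim. Since $1+tz\ge1/2$, it follows that
$$\frac F{p(y)+tF}\ge\frac z{1+tz}\ge z-2tz^2.$$

The last example is independent of $\mu$, so $\mathbb Ez=\mathbb EL(\mu)-V$. Also $\mathbb Ez^2\le K\,\mathbb E|z|\le K(1+V)\le2K$. Together with (4.3), this yields
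$$\phi'(t)\ge\frac ms\big(\phi(t)-V-4Kt\big).$$

The function $w(t)=\phi(t)-V-4Kt-4Ks/m$ therefore satisfies $w'\ge(m/s)w$ and $w\le1$ on $[0,1/(2K)]$. Hence $w(0)\le e^{-m/(2Ks)}\le Ks/m$. By (4.2),
$$L(\mathsf{MDL})\le V+c/s+5Ks/m.$$
Take $s=\sqrt{cm/K}$. ∎

We will use the fact that $A\beta^2+B(1-\beta)^2$ has minimum $AB/(A+B)$, attained at $\beta=B/(A+B)$.

**Upper Bound in Theorem 2.1.** For constant $v$, we have $V=\sum_y[\pi(y)v_y^2+\pi(B_y)(1-v_y)^2]$. Take rational $v_y$ arbitrarily close to the minimizers. ∎

**Upper Bound in Theorem 2.2 and Inequalities in Theorem 2.3.** Let $h$ have error $\alpha$. Apply Lemma 4.1 to the loss that charges a wrong answer only on examples where $h$ is right. Set $v_y(x)=\beta$ if the answer of $y$ is $h(x)$, and $v_y(x)=0$ otherwise. Then $V=(1-\alpha)\beta^2+R\alpha(1-\beta)^2$. Taking $\beta=\beta_R(\alpha)$, rounded to a multiple of $1/m$, gives
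$$\Pr[\mathsf{MDL}\text{ wrong},\ h\text{ right}]\le(1-\alpha)\beta_R(\alpha)+O(\epsilon_m(h)).$$
The same bound for $1-h$ reads
$$\Pr[\mathsf{MDL}\text{ wrong},\ h\text{ wrong}]\le\alpha\beta_R(1-\alpha)+O(\epsilon_m(h)).$$

The sum of these is the bound in Theorem 2.2. Under random label noise with $h=h^\star$, the left sides equal $(1-\alpha)\widetilde L$ and $\alpha(1-\widetilde L)$. Since $1-\beta_R(1-\alpha)=\beta_{1/R}(\alpha)$, both inequalities in Theorem 2.3 follow. ∎

**Upper Bound in Theorem 2.5.** Let $A=\lceil K^{1/3}\rceil$ and $v_y(x)=\min\{1,(A+1)|y-h(x)|\}$. By the triangle inequality,
$$(|Y-y|-v_y(X))_+\le\big(|Y-h(X)|-A|y-h(X)|\big)_+.$$
The right side is at most $|Y-h(X)|$, and it is nonzero for at most $1+2K/A$ labels $y$. So $V\le((A+1)^2+1+2K/A)\,L(h)=O(K^{2/3})\,L(h)$. ∎

## 5 Constructing a Misleading Source Distribution

**Overview and Intuition.** Each instance will contain a table of guesses for its label. Most columns are useless, but a sparse secret set of columns, the *keys*, holds informative guesses. A program can interpolate by naming a key whose guesses happen to be right on all the training examples. Using many independent weak features in this way goes back to Grünwald and Langford [GL07].

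A universal language can also edit a guess, combine several keys, or compute statistics of the whole table. We choose the law of the guesses so that editing does not pay, and the density of the keys so that only the first key is worth its description length. We then show that no other function of the table does better. Repeating the construction on many small blocks keeps the instances short.

**Formal Results.** A *hint* is a finite random variable $U$, jointly distributed with $Y\sim\pi$, together with weights $\psi_u:\mathcal Y\to[0,1]$. We allow two kinds.

- **(I)** $U=Y$ is nonconstant, $\psi_y(y)=1$, and $\psi_y(a)<1$ for $a\ne y$.
- **(II)** $\psi_u$ is the indicator of the support of $Y$ given $U=u$. Some two labels of positive probability never lie in the same such support.

In both cases $\psi_U(Y)=1$ almost surely. Define
$$W(a\mid u)=\frac{\pi(a)\psi_u(a)}{z_u},\qquad z_u=\sum_a\pi(a)\psi_u(a).$$
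For kind (II), $W$ conditions $\pi$ on the labels that remain possible and ignores how the hint was generated. This is the naive conditioning behind the Monty Hall fallacy [GH03], and it can be far from the posterior.

A *channel* is a family of distributions $C(\cdot\mid u)$ on $\mathcal Y$. We compare channels by their largest entrywise difference. A *randomized function* $f$ may use fresh randomness on each example, and its channel is $\Pr[f(X)=a\mid U=u]$.

**Lemma 5.1.** *For every hint and $\varepsilon\in(0,1)$, there are constants $0<\kappa_1<\kappa_2$ and, for all large $m$, a length $b\le5\log m$ with the following property. Take any list of at most $2^{\kappa_2m}$ randomized functions $\{0,1\}^b\to\mathcal Y$. Then $X$ can be generated from $U$ alone so that (2.1) holds and, with probability at least $1-\varepsilon$:*

*(a) some predictor of length at most $\kappa_1m$ interpolates $S$;*

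*(b) every listed function that interpolates $S$ has a channel within $\varepsilon$ of $W$.*

By Kraft's inequality, we may list all predictors of length at most $\kappa_2m$. The channel of $\mathsf{MDL}(S)$ is then within $\varepsilon$ of $W$ with probability at least $1-\varepsilon$. Letting $\varepsilon\to0$ gives our lower bounds.

**Lower Bounds in Theorems 2.1 and 2.2.** If $\pi$ is a point mass, the claimed limit is zero. Otherwise, use kind (I) with $\psi_y(y)=1$, with $\psi_y=1-\varepsilon$ on $B_y$, and with $\psi_y=0$ elsewhere. As $\varepsilon\to0$, $W(B_y\mid y)$ tends to $\pi(B_y)/(\pi(y)+\pi(B_y))$. This proves Theorem 2.1. For $\pi=\mathsf{Ber}(\alpha)\times\mathsf{Unif}[R]$, its right side equals $\ell_R(\alpha)$. ∎

**Tightness in Theorem 2.3.** For $R=1$ the two ends coincide, so let $R\ge2$ and let $U$ be uniform on $[R]$. Using an independent coin, set $Y=(1,1)$ with probability $\alpha$ and $Y=(0,U)$ otherwise. This is a hint of kind (II). Since $X$ is generated from $U$ alone, the noise is independent of $X$. The channel $W$ gives answer 1 with probability
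$$\frac{\alpha}{\alpha+(1-\alpha)/R}=\beta_R(\alpha).$$
Taking instead $Y=(1,U)$ with probability $\alpha$ and $Y=(0,1)$ otherwise gives $\beta_{1/R}(\alpha)$. ∎

**Lower Bound in Theorem 2.5.** Let $q=\lfloor(K-1)^{2/3}/2\rfloor$ and $p=\min\{\sigma^2/2,\,1/(q+2)\}$. Give mass $p$ to the label 1 and to each of the $q$ smallest positive labels. Give the remaining mass, which is at least $p$, to 0. Then $\mathbb EY^2\le p+pq^3/(K-1)^2\le\sigma^2$.

Use kind (I) with $\psi_y(1)=1/2$ for $y\neq1$, and all other off-diagonal weights zero. Each of the $q+1$ small labels satisfies $y\le1/2$ and $\pi(y)W(1\mid y)\ge p/3$. The square loss of $W$ is thus at least $(q+1)p/12=\Omega(\min\{1,K^{2/3}\sigma^2\})$. ∎

Theorems 2.4 and 2.6 are proved in Appendix B.

**One Key Is Best.** The proof of Lemma 5.1 has two ingredients. Let $\lambda(C)=\mathbb E[-\log C(Y\mid U)]$ and $\delta_0=\mathbb E\log(1/z_U)>0$, so that $\lambda(W)=H(Y)-\delta_0$. Let $\mathcal C_j$ be the compact set of channels obtained by applying a randomized map to $j$ independent draws from $W(\cdot\mid u)$.

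**Lemma 5.2.** *Every $C\in\mathcal C_j$ satisfies $j\delta_0+\lambda(C)\ge H(Y)$. For $j\ge1$, equality holds only if $j=1$ and $C=W$.*

*Proof.* Let $T$ be the randomized map, and put $\Gamma=z_U^{\,j}\,C(Y\mid U)/\pi(Y)$. Then $\mathbb E\log\Gamma=H(Y)-j\delta_0-\lambda(C)$, and
$$\mathbb E\,\Gamma=\sum_{a_1,\dots,a_j}\ \prod_{l}\pi(a_l)\sum_{y:\,\pi(y)>0}T(y\mid a_1,\dots,a_j)\ \mathbb E\Big[\prod_l\psi_U(a_l)\ \Big|\ Y=y\Big]\le1.$$
Jensen's inequality gives the bound, and equality requires $\Gamma=1$ almost surely.

Both kinds of hint have two labels $a,a'$ of positive probability with $\psi_u(a)\psi_u(a')<1$ for all $u$. So $\mathbb E\Gamma<1$ when $j\ge2$.

Now let $j=1$. For kind (I), $\mathbb E\Gamma=1$ forces $T$ to be the identity on the support of $\pi$. For kind (II), $\Gamma=1$ says that $C(\cdot\mid u)$ and $W(\cdot\mid u)$ agree on the support of the latter. In either case $C=W$. ∎

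**Only Named Keys Matter.** Fix $\delta>0$ and let $\rho=2^{-\delta n}$, where $n$ is large enough that $\rho\le1/2$ and $\rho$ is below every positive $\pi(a)$. Draw $\theta\in\{0,1\}^N$ with independent $\mathsf{Ber}(\rho)$ coordinates. Column $s$ is a key if $\theta_s=1$. Given $\theta$ and $u$, a *table* has $N$ independent entries, with law
$$W(\cdot\mid u)\ \text{ at keys},\qquad \frac{\pi-\rho W(\cdot\mid u)}{1-\rho}\ \text{ elsewhere}.$$
The channel of a function of the table depends on $\theta$.

**Lemma 5.3.** *Fix $\pi$, any channel $W$ into its support, reals $\delta,\eta,\gamma>0$, and an integer $k\ge1$. The following holds for all large $n$, uniformly in $N$. For any collection of at most $n$ randomized functions of the table, there is a map $\theta\mapsto j(\theta)\in\{0,\dots,k\}$ such that:*

- *$\Pr[j(\theta)=j]\le2^{-(j\delta-\eta)n}$ for each $j$;*
- *if $j(\theta)<k$, every function in the collection has a channel within $\gamma$ of $\mathcal C_{j(\theta)}$.*

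The proof is in Appendix A.

*Proof of Lemma 5.1.* Choose $k\ge2$ with $k\delta_0>H(Y)$, and enlarge $\mathcal C_k$ to the set of all channels. The function $\lambda$ is nonnegative and lower semicontinuous. By Lemma 5.2, we can fix $\delta\in(0,\delta_0)$ such that $j\delta+\min_{\mathcal C_j}\lambda>H(Y)$ for $2\le j\le k$. Over $0\le j\le k$ and $C\in\mathcal C_j$, the quantity $j\delta+\lambda(C)$ then has the unique minimizer $(1,W)$, with value
$$\lambda^\star=\delta+\lambda(W)<H(Y).$$

Call a channel *far* if its distance from $W$ is at least $\varepsilon/3$. By compactness, far channels exceed the minimum by at least some $\Delta\in(0,1]$. By lower semicontinuity, for each $\eta>0$ there is a $\gamma>0$ such that
$$j\delta+\lambda(C)\ge\lambda^\star-\eta+\Delta\,\mathbf 1\{C\text{ far}\}\quad\text{whenever }j\le k\text{ and }C\text{ is within }\gamma\text{ of }\mathcal C_j.\tag{5.1}$$
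Set $\kappa_1=\lambda^\star+\varepsilon\Delta/8$ and $\kappa_2=\lambda^\star+\varepsilon\Delta/4$. We take $\eta$ small, then $n$ large, and then $m$ large. The constants in $O(\eta)$ depend only on the hint.

**The distribution.** Let $N=2^{\lceil(1+2\eta)\lambda^\star n\rceil}$. There are $G=\lceil m/n\rceil$ blocks, each with its own independent $\theta$. An example draws $(U,Y)$ and a uniformly random block. Its instance consists of the block index, a fresh table generated from $U$ and that block's keys, and $\lceil3\log m\rceil$ fair bits. Then (2.1) holds, $b\le5\log m$, and $S$ is consistent with probability at least $1-1/m$.

Call a block *regular* if each pair $(u,y)$ occurs in it $(1\pm\eta)\,n\Pr[U=u,Y=y]$ times. By Chebyshev's and Markov's inequalities, with probability at least $1-\eta$ there are at most $\eta G$ irregular blocks. Condition on such an assignment of blocks and pairs $(U,Y)$ to the examples. The blocks are now independent.

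**A short interpolator.** In a regular block, each column independently matches all the labels with probability at least
$$\rho\,2^{-(1+\eta)n\lambda(W)}\ge2^{-(1+\eta)\lambda^\star n}.$$
So some column matches, except with probability $\exp(-2^{\eta\lambda^\star n})\le\eta^2$. With probability at least $1-\eta$, at least $(1-2\eta)G$ regular blocks have a matching column. At most $3\eta m$ examples lie outside these blocks.

Store a flag and a column index for each block, and fit the remaining examples by Lemma 3.1. With a default output on malformed instances, this gives an interpolating predictor of length at most
$$G(1+\log N)+3\eta m\log K+O(\log m)\le(\lambda^\star+O(\eta))\,m\le\kappa_1m.$$

**All other interpolators.** Fix a listed function $f$ and a regular block, and let $C$ be the channel of $f$ in that block. Given $\theta$, the function fits the block with probability at most $2^{-(1-\eta)n\lambda(C)}$. By Lemma 5.3 and (5.1),
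$$\mathbb E\Big[\mathbf 1\{f\text{ fits the block}\}\,2^{(1-\eta)n\Delta\mathbf 1\{C\text{ far}\}}\Big]\le\sum_{j=0}^k2^{-(j\delta-\eta)n}\,2^{-(1-\eta)n(\lambda^\star-\eta-j\delta)}\le2^{-(\lambda^\star-O(\eta))n}.$$
Multiply over the regular blocks and apply Markov's inequality. The probability that $f$ interpolates $S$ and is far in at least $\varepsilon G/3$ regular blocks is at most
$$2^{-(\lambda^\star+\varepsilon\Delta/3-O(\eta))m}.$$

The union of these events over the list has probability $o(1)$. Outside it, the channel of each interpolating $f$, being the average of its block channels, is within $2\varepsilon/3+\eta\le\varepsilon$ of $W$. The total failure probability is $O(\eta)+o(1)$ on average over the keys, so some fixed choice of keys works. ∎

## 6 Tightness and Discussion

For $\{0,1\}$-valued losses, the limiting worst-case error is exact and does not depend on the language. Theorem 2.4 shows that the factor $K$ multiplying $|h|$ in our finite sample guarantee is also necessary. For the square loss we obtain the order $K^{2/3}$, and the exact constant remains open.

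**Approximate Minimization.** Because $\kappa_1<\kappa_2$, Lemma 5.1 applies to every interpolator within $(\kappa_2-\kappa_1)m$ bits of the shortest. For a fixed label set, neither tie-breaking nor a slack of $o(m)$ bits removes the effect.

**Scope of the Lower Bounds.** Our distributions are built for the purpose and, except in Theorem 2.6, depend on $m$. They determine which finite sample agnostic guarantees are possible. They do not show that typical annotations are harmful. Indeed, the lower end of Theorem 2.3 shows that annotations can also make overfitting nearly benign. We do not know whether the upper limit in Theorem 2.6 can be replaced by a limit.

**Instance Length and Halting.** Our upper bounds depend logarithmically on the full instance length, while those of [MS23] depend only on the length of a prefix that separates the sample. The case $R=1$ of Theorem 2.2 therefore improves their agnostic curve only under this stronger assumption. Lemma 3.1 also uses that predictors halt on all instances. Lemma 5.1 allows arbitrary listed functions, and it needs only instances of logarithmic length.

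**Summary.** Under exact-match grading, the worst-case error of the shortest program equals that of a sampler, and this hides a real difference between the two. A sampler is unaffected by detail added to the labels. The shortest program is rewarded only for reproducing a label exactly, and it can give up most of its accuracy on the answer to save a small number of bits per example.

## A Functions of a Table with Sparse Keys

We combine symmetrization with hypercontractivity, a technique familiar from Bourgain's sharp threshold theorem [OD14, Chapter 10]. We use Bonami's inequality [OD14, Chapter 9]: for independent uniform signs $r_s$, real coefficients $a_I$ and any integer $p\ge1$,
$$\mathbb E\Big(\sum_Ia_I\prod_{s\in I}r_s\Big)^{2p}\le\Big(\sum_I(2p-1)^{|I|}a_I^2\Big)^p.$$

*Proof of Lemma 5.3.* Constants in this proof do not depend on $n$, $N$ or the functions. Put
$$\xi_s=\frac{\theta_s-\rho}{1-\rho},\qquad \xi_I=\prod_{s\in I}\xi_s,\qquad \varphi_u(a)=\frac{W(a\mid u)}{\pi(a)}-1.$$
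The $\xi_s$ are independent and centered, with $|\xi_s|\le1$ and $\mathbb E\xi_s^2\le2\rho$. Entry $s$ of the table has density $1+\xi_s\varphi_u$ with respect to $\pi$. Under $\pi$, the function $\varphi_u$ is centered and has second moment at most $\chi$, the reciprocal of the smallest positive $\pi(a)$.

Fix a function $f$, a value $u$ and an output $a$. For a table $t$, let $F(t)=\Pr[f(t)=a]$. Expanding the product density shows that the channel of $f$ satisfies
$$C(a\mid u)=\sum_{I\subseteq[N]}c_I\xi_I,\qquad c_I=\mathbb E_{t\sim\pi^N}\Big[F(t)\prod_{s\in I}\varphi_u(t_s)\Big].$$
The products inside the expectation are orthogonal, so Bessel's inequality gives
$$\sum_Ic_I^2\,\chi^{-|I|}\le1.\tag{A.1}$$

Let $\tau=2^{-n\min\{\eta/(2k),\,\delta/2\}}\ge\rho$. Let $J$ be the union, over all $(f,u,a)$, of the sets $I$ with $|I|\le k$ and $c_I^2>\tau$. By (A.1), $|J|=O(n/\tau)$. Split the terms with $I\not\subseteq J$ into $E_{\rm low}$, with $|I|\le k$, and $E_{\rm high}$, with $|I|>k$.

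By orthogonality and (A.1), for large $n$,
$$\mathbb E\,E_{\rm high}^2\le(2\chi\rho)^{k+1}.$$

For $E_{\rm low}$, fix an integer $p$, independent of $n$, with $\tau^p\le\rho^k$. If $\Phi$ is convex and $\xi'_s$ is an independent copy of $\xi_s$, then
$$\mathbb E\Phi(\xi_s)\le\mathbb E\Phi(\xi_s-\xi_s')\le\mathbb E\Phi(2r_s\xi_s).$$
Apply this one coordinate at a time, and then apply Bonami's inequality to the signs. With all sums restricted to the terms of $E_{\rm low}$,
$$\mathbb E\,E_{\rm low}^{2p}\le O(1)\,\mathbb E\Big(\sum_Ic_I^2\xi_I^2\Big)^p\le O(1)\sum_{I_1,\dots,I_p}c_{I_1}^2\cdots c_{I_p}^2\,(2\rho)^{|I_1\cup\dots\cup I_p|}.$$

Sum over $I_p$, then over $I_{p-1}$, and so on. At each step, the sets contained in the union of the earlier ones contribute at most $2^{kp}\tau$, since each has $c_I^2\le\tau$. Every other set adds a new coordinate, so together they contribute at most $2\rho\chi^k$. Hence $\mathbb EE_{\rm low}^{2p}=O(\tau^p)=O(\rho^k)$.

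By Markov's inequality, outside an event of probability $O(n\rho^k)$ we have $|E_{\rm low}|+|E_{\rm high}|\le\gamma/2$ for all $(f,u,a)$. Set $j(\theta)=k$ on the exceptional event, and $j(\theta)=\min\{k,\sum_{s\in J}\theta_s\}$ otherwise. For large $n$,
$$\Pr[j(\theta)=j]\le(|J|\rho)^j+O(n\rho^k)\le2^{-(j\delta-\eta)n}.$$

Suppose $j(\theta)=j<k$. The sum $\sum_{I\subseteq J}c_I\xi_I$ is the channel of $f$ when all entries outside $J$ are redrawn from $\pi$. Also redrawing the non-key entries in $J$ changes it by at most $2\rho|J|\le\gamma/2$. The table then consists of $j$ draws from $W(\cdot\mid u)$ and randomness independent of $u$. The resulting channel lies in $\mathcal C_j$. ∎

## B Noiseless Answers and Growing Precision

*Proof of Theorem 2.4.* We modify the construction in Lemma 5.1. Let $\pi$ be uniform on $\{0,1\}\times[R]$ and let $U=Y$. Let $W(\cdot\mid y)$ put mass $1/8$ on $y$ and spread the rest uniformly over the labels with the opposite answer. Set
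$$\delta=4,\qquad \lambda^\star=7,\qquad k=2,\qquad \gamma=R^{-2},\qquad r=\lfloor R/2000\rfloor.$$
Choose $\eta$ small after $R$, then a large multiple $n$ of $r$, and then $m$ large.

Divide each block into $n/r$ *cells*, each with an independent fair bit $\sigma$. An example picks a uniformly random cell, whose index is included in the instance. Its answer is that cell's bit, and its annotation is uniform. The list of all cell bits is a perfect predictor $h^\star$ of the answer, of length $O(m/R)$.

Call a block regular if it has $(1\pm\eta)n$ examples. Call a cell *full* if its block is regular and it has at least 30 examples. For large $R$, with probability at least $0.99$, at most $\eta G$ blocks are irregular and at least 99% of the cells are full. Condition on such an assignment of examples to cells. A column matches a block of $n'$ examples with probability at least $2^{-4n}8^{-n'}$. As before, with probability $1-O(\eta)$ there is an interpolator of length at most $(7+O(\eta))m$.

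Fix a predictor $f$ and a regular block. Apply Lemma 5.3 to the restrictions of $f$ to the cells of that block. Their channels depend on $\theta$ but not on the cell bits.

If $j(\theta)=1$, the channel in a cell is within $\gamma$ of some map $T$ applied to one draw from $W$. Let $t_\sigma$ be the probability that $T$ changes the answer of a uniform label with answer $\sigma$. A draw with the wrong answer is independent of the true annotation. So if the cell's bit is $\sigma$,
$$\Pr[f\text{ exactly right}]\le\tfrac18\big(1-t_\sigma+16/R\big),\qquad \Pr[f\text{ gives the wrong answer}]\ge\tfrac78(1-t_{1-\sigma})-1/R.$$
If $j(\theta)=0$, then $f$ is exactly right with probability at most $2/R$.

Call a full cell *edited* if $j(\theta)\ne1$ or $\max(t_0,t_1)>1/20$. In an unedited full cell, $f$ has error at least $0.82$.

Suppose $j(\theta)=1$. Averaging over $\sigma$, the predictor fits a cell of $c$ examples with probability at most $8^{-c}e^{16c/R}$. In an edited cell, this bound improves by a factor $(1+0.96^{30})/2\le2/3$.

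Summing over $j=0,1,2$, for a regular block of $n'$ examples,
$$\mathbb E\big[\mathbf 1\{f\text{ fits the block}\}\,(\tfrac32)^{\#\text{edited}}\big]\le(\tfrac2R)^{n'}(\tfrac32)^{n/r}+2^{-(4-\eta)n}8^{-n'}e^{16n'/R}+2^{-(8-\eta)n}(\tfrac32)^{n/r}.$$
The right side is at most $2^{-(7-O(\eta))n}e^{16n/R}$. The blocks are independent. So the probability that $f$ interpolates $S$ with at least 4% of all cells edited is at most
$$2^{-(7-O(\eta))m}\,e^{16m/R}\,(2/3)^{0.04m/r}\le2^{-(7-O(\eta))m}\,e^{-16m/R}.$$

For small $\eta$, the union of these events over all predictors of length at most $(7+O(\eta))m$ has probability $o(1)$. With overall probability at least $0.98$, therefore, $L(\mathsf{MDL}(S))\ge0.95\cdot0.82$. Since $0.98\cdot0.95\cdot0.82>3/4$, some fixed choice of keys and cell bits proves the theorem. ∎

*Proof of Theorem 2.6.* Let $U_1,U_2,\dots$ be independent, with $U_i$ uniform on $\{0,\dots,2^i-1\}$. Using an independent coin, set $Y=1$ with probability $\alpha$, and $Y=\sum_iU_i2^{-e_i}$ otherwise. We choose integers $e_1,m_1,e_2,m_2,\dots$ in that order, with
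$$e_1\ge1+\log(1/\alpha),\qquad P_{m_i}\ge e_i,\qquad e_{i+1}\ge P_{m_i}+i+2.$$
The terms after the $i$th then add up to less than $2^{-P_{m_i}}$. So truncating the sum to $P_{m_i}$ digits leaves exactly its first $i$ terms. The whole sum is at most $\alpha$, and hence $\mathbb EY^2\le2\alpha$.

The even positions of $X$ hold fair coins. The odd positions hold
$$X_1,\ 0\cdots0,\ U_1,\ X_2,\ 0\cdots0,\ U_2,\ \dots$$
Here $X_i$ is generated from $U_i$ by Lemma 5.1, with sample size $m_i$ and $\varepsilon=2^{-i}$. The hint is of kind (II): its label is $\bot$ when $Y=1$, and $U_i$ otherwise. We add one more label $*$ of probability zero.

Suppose the earlier stages are fixed, and take $m_i$ large. Finitely many predictors have length at most $\kappa_2m_i$. Each halts on all inputs, so by compactness they all read only a bounded prefix. Insert enough zeros after $X_i$ to put $U_i$ beyond this prefix.

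Each of these predictors then defines a randomized function of $X_i$, whose randomness consists of the fair coins and the earlier segments. This function returns:

- $\bot$, if the predictor outputs 1;
- $u$, if it outputs $\sum_{l<i}U_l2^{-e_l}+u2^{-e_i}$ with $u\in\{0,\dots,2^i-1\}$;
- $*$, otherwise.

The predictor interpolates the truncated labels exactly when this function interpolates the labels of the hint. Apply Lemma 5.1 to this list to fix the law of $X_i$.

The values $U_1,\dots,U_{i-1}$ can be read from the instance. The predictor in part (a) of the lemma therefore yields an interpolator of the truncated labels, at an extra cost of $O(\log m_i)$ bits plus a constant that depends on the stage. For large $m_i$, this puts $\mathsf{MDL}(S)$ on the list.

By part (b), with probability at least $1-2^{-i}$, the predictor $\mathsf{MDL}(S)$ outputs 1 on a fraction at least $\beta_{2^i}(\alpha)-2^{-i}$ of test instances. This fraction tends to 1. Independently of $X$, the test label is at most $\alpha$ with probability $1-\alpha$. The square loss at sample size $m_i$ is therefore at least $(1-\alpha)^3-o(1)$. ∎
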